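# On the Nonlinearities for Which the Schlegel–Noack Boundedness Condition Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic systems with an energy-preserving nonlinearity are standard reduced models of incompressible flows. Schlegel and Noack proposed a matrix inequality as a necessary condition for their boundedness. Liao, Hemati and Seiler proved the condition in two dimensions and refuted it with a three-dimensional example. We ask for which nonlinearities it is necessary for every choice of the constant and linear terms. In three dimensions the answer is complete. A nonzero nonlinearity has the form $x\times Bx$, and the condition is necessary if and only if $B$ has three distinct complex eigenvalues. In each dimension $n\ge4$, we answer the question on an open set of nonlinearities of full measure. There the condition is necessary if and only if one explicit matrix is semidefinite. Finally, for each nonzero three-dimensional nonlinearity other than the Lorenz type, we give an algebraic boundedness test that is exact for almost every linear term.

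## 1 Introduction

Reduced-order models of incompressible flows often have a quadratic term that moves energy between modes without changing its total. Such a model is useful for long simulations only if its trajectories remain bounded.

Schlegel and Noack [1] gave a sufficient condition for boundedness in the form of a strict linear matrix inequality (LMI). The condition has since been cast as a convex program [3] and extended to weighted energies [4, 5]. Earlier, Bose, Cover and Reneke [6, 7] obtained sufficient conditions from the sign of the linear energy growth on the zeros of the nonlinearity. They treated low dimensions and nonlinearities that vanish on a hyperplane.

Much less is known about necessity. Schlegel and Noack proposed that the non-strict LMI is necessary whenever the nonlinearity is effective. Liao, Hemati and Seiler [2] proved this for $n=2$ and gave a counterexample for $n=3$, which has the nonlinearity of the Lorenz system. They left open which additional assumptions would repair the statement in higher dimensions.

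This paper makes three contributions. First, we determine exactly which nonzero three-dimensional nonlinearities satisfy the proposed statement. It holds off a single algebraic hypersurface, and every nonzero point of that hypersurface has a counterexample. Second, for every $n\ge4$ we give an exact criterion on an open set of nonlinearities of full measure. In these dimensions, validity and failure both occur on open sets. Third, for nonzero three-dimensional nonlinearities not of Lorenz type, we give a test that is necessary and sufficient for almost every linear term.

Section 2 gives the setting and the main theorem. Section 3 treats general dimensions. Sections 4 and 5 prove the two directions of the three-dimensional result. Section 6 gives the boundedness test, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Dynamics with Energy-Preserving Quadratic Terms

Let $n\ge2$ and consider
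$$\dot x=c+Lx+\phi(x),\qquad x\in\mathbb R^n. \tag{1}$$
Here $\phi_i(x)=x^\top Q^{(i)}x$ with $Q^{(i)}$ symmetric, and $x^\top\phi(x)=0$ for all $x$. Define $Q(m):=\sum_i m_iQ^{(i)}$ and $A_s(m):=\frac12(L+L^\top)-Q(m)$. Then
$$x^\top A_s(m)x=x^\top Lx-m^\top\phi(x). \tag{2}$$

### 2.2 Boundedness and the Schlegel–Noack Conditions

System (1) is *bounded* if there are a constant $R$ and a function $T$ such that every trajectory satisfies $|x(t)|\le R$ for $t\ge T(|x(0)|)$. If $A_s(m)\prec0$ for some $m$, then (1) is bounded [1, 3].

The nonlinearity is *effective* if there is no nontrivial subspace $\mathcal V$ such that $\phi(x)=0$ and $c+Lx\in\mathcal V$ for all $x\in\mathcal V$. Such a subspace would contain $c$. Hence the nonlinearity is effective whenever $\phi(c)\ne0$.

**Definition.** A nonlinearity $\phi$ has the *necessity property* if the following holds for all $c$ and $L$: if (1) is bounded and its nonlinearity is effective, then $A_s(m)\preceq0$ for some $m$.

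All these notions are preserved by orthogonal changes of coordinates and by multiplying the state by a nonzero scalar.

### 2.3 Zeros of the Nonlinearity

Let $u$ be a unit vector with $\phi(u)=0$. Use orthonormal coordinates $x=(r,y)$ with $r=u^\top x$. Comparing powers of $r$ in $x^\top\phi(x)=0$ gives
$$\phi(r,y)=\big(-y^\top My,\; rMy+\psi(y)\big), \tag{3}$$
where $M$ is a square matrix and $\psi$ is quadratic and energy-preserving. In particular, $x^\top Q(u)x=-y^\top My$.

We call $\phi$ *regular* if $M$ and $M+M^\top$ are invertible at every unit zero. The matrix $M$ is the Jacobian at $u$ of the *sphere flow* $\dot\theta=\phi(\theta)$, $|\theta|=1$. A regular nonlinearity therefore has finitely many unit zeros.

The first assertion of the next lemma is classical [8].

**Lemma 1.** *Every $\phi$ has a unit zero. The regular nonlinearities form an open set whose complement has measure zero.*

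**Proof.** If $\phi$ had no unit zero, then $\phi/|\phi|$ would be an even map of the sphere homotopic to the identity. This is impossible, since even maps have even degree.

Let $D$ be the dimension of the space of nonlinearities. For a unit vector $u$, the map $\phi\mapsto\phi(u)$ is onto $u^\perp$. On its kernel, $M$ takes every value. The pairs $(u,\phi)$ with $\phi(u)=0$ and $\det M\det(M+M^\top)=0$ therefore form a semialgebraic set of dimension at most $D-1$. Its projection to the second factor has measure zero, and is closed because the sphere is compact. ∎

### 2.4 Dynamics at Large Amplitude

Write $N=|x|$ and $\theta=x/N$. Then
$$\dot N/N=\theta^\top L\theta+O(1/N),\qquad \dot\theta=N\phi(\theta)+L\theta-(\theta^\top L\theta)\theta+O(1/N). \tag{4}$$
In particular, solutions exist for all time.

The next three lemmas adapt standard tools and are proved in Appendix A. The first uses the Krylov–Bogolyubov construction, in the manner of permanence theory [9].

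**Lemma 2.** *Suppose (1) is not bounded. For each integer $j\ge1$ there is a trajectory segment $x_j:[0,j]\to\{N\ge j\}$ with $|x_j(j)|\ge|x_j(0)|/2$. Let $\langle g\rangle$ be the limit, along a fixed free ultrafilter, of the time averages of $g$ on these segments. Then:*

1. *$\langle\dot F\rangle=0$ for every function $F$ that is $C^1$ and bounded for large $N$.*
2. *The formula $\langle f(\theta)\rangle=\int f\,d\mu$, for continuous $f$, defines an invariant probability measure $\mu$ of the sphere flow.*
3. *$\int\theta^\top L\theta\,d\mu\ge0$.*

The second is a form of Ważewski's principle [10].

**Lemma 3.** *Let $n=3$. Let $(R,w)$ be smooth coordinates near a closed set $\Omega=\{R\ge R_0,\ w\in D\}$, where $R_0>0$ and $D\subset\mathbb R^2$ is compact. Suppose that on $\Omega$ the ratio $\dot R/R$ has a positive lower bound, and $N\to\infty$ as $R\to\infty$. Suppose the side $\{w\in\partial D\}$ is crossed transversally in one of these ways:*

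- *inward everywhere;*
- *outward everywhere, with $D$ a disc;*
- *with $D$ a rectangle in which opposite edges are both crossed inward or both crossed outward.*

*Then (1) is not bounded.*

*The crossing condition can be met near $w_0$ if $\dot w=R^p(Y(w)+o(1))$ uniformly there as $R\to\infty$, where $p>0$ and $w_0$ is a hyperbolic saddle or an asymptotically stable equilibrium of the smooth field $Y$.*

The third follows from the persistence theorem of Hale and Waltman [11].

**Lemma 4.** *Suppose $\phi$ has finitely many unit zeros, and some linear function strictly increases along every nonconstant orbit of the sphere flow. Suppose that for each unit zero $u$ there is $\delta>0$ such that no forward trajectory of (1) is contained in $\{N>1/\delta,\ |\theta-u|<\delta\}$. Then (1) is bounded.*

### 2.5 Problem Statement and Overview

The statement proposed in [1] is that every $\phi$ has the necessity property. Our goal is to find the nonlinearities that do.

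For $n=3$, the energy-preserving nonlinearities form a space of dimension $18-10=8$. The map $B\mapsto x\times Bx$ takes $3\times3$ matrices into this space and has kernel $\mathbb RI$. Hence every such nonlinearity is
$$\phi(x)=x\times Bx,$$
with $B$ unique up to adding a multiple of $I$. The unit zeros of $\phi$ are the real unit eigenvectors of $B$.

**Theorem 1.** *Let $\phi\neq0$.*

*(a) If $n=3$, then $\phi$ has the necessity property if and only if $B$ has three distinct complex eigenvalues.*

*(b) If $n\ge4$ and $\phi$ is regular, then $\phi$ has the necessity property if and only if $Q(u)$ is semidefinite at some unit zero $u$. Each alternative occurs on a nonempty open set of nonlinearities.*

*In the positive cases of (a) and (b), boundedness implies $A_s(m)\preceq0$ for some $m$ even if the nonlinearity is not effective.*

## 3 Analysis of $n$-dimensional Systems

### 3.1 The Definite Case

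The next lemma extends the two-dimensional argument of [2]. For $n=2$, its hypothesis holds for every $\phi\ne0$.

**Lemma 5.** *Suppose $M+M^\top$ is definite at a unit zero $u$, and let $\lambda=u^\top Lu$. If $\lambda>0$, then (1) is not bounded. If $\lambda\le0$, then $A_s(m)\preceq0$ for some $m$, and the inequality can be made strict if $\lambda<0$.*

**Proof.** Replacing $u$ by $-u$ changes the sign of $M$. We may thus assume $y^\top My\le-\epsilon|y|^2$ with $\epsilon>0$. By (3),
$$\dot r\ge\lambda r+\epsilon|y|^2-C|y|-C\ge\lambda r-C'.$$
If $\lambda>0$, every trajectory with $r(0)>C'/\lambda$ is unbounded.

Next write $x^\top Lx=\lambda r^2+r\,b^\top y+y^\top L_0y$ and take $m=(m_1,m_y)$ with $M^\top m_y=b$. Then (2) gives
$$x^\top A_s(m)x=\lambda r^2+m_1y^\top My+y^\top L_0y-m_y^\top\psi(y).$$
The form in $y$ is negative definite for large $m_1$. ∎

### 3.2 The Indefinite Case

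Let $\mathcal M$ be the set of matrices $\int\theta\theta^\top d\mu$, where $\mu$ ranges over the invariant probability measures of the sphere flow. This set is compact and convex. The next lemma finds a dual certificate for the LMI that no invariant measure realizes.

**Lemma 6.** *Let $n\ge4$ and let $\phi$ have finitely many unit zeros. Suppose that $M$ is invertible and $M+M^\top$ is indefinite at one of them, $u$. Then there is $X\succeq0$ such that $\operatorname{tr}X=1$, $\operatorname{tr}(Q(m)X)=0$ for all $m$, and $X\notin\mathcal M$.*

**Proof.** An indefinite form in at least three variables has infinitely many isotropic lines outside its kernel. Hence there is $y_0$ with $y_0^\top My_0=0$ and $(M+M^\top)y_0\ne0$, such that the plane spanned by $u$ and $(0,y_0)$ contains no unit zero other than $\pm u$.

Set $a=(1,\epsilon^2s)$ and $b=(0,\epsilon y)$. For $\epsilon\ne0$, the equation $\phi(a)+\phi(b)=0$ reads
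$$y^\top My+\epsilon^2s^\top Ms=0,\qquad Ms+\psi(y)+\epsilon^2\psi(s)=0.$$
At $\epsilon=0$, these equations are solved by $y=y_0$ and $s=-M^{-1}\psi(y_0)$. Their derivative in $(y,s)$ is onto there. The implicit function theorem continues the solution to small $\epsilon\ne0$. By continuity, the plane $\Pi$ spanned by $a$ and $b$ contains no unit zero, except possibly $\pm u$.

Define $X=(aa^\top+bb^\top)/(|a|^2+|b|^2)$. It has trace one and rank two. Also $\operatorname{tr}(Q(m)X)$ is a multiple of $m^\top(\phi(a)+\phi(b))=0$.

Suppose $X=\int\theta\theta^\top d\mu$ with $\mu$ invariant. The support of $\mu$ is an invariant subset of the unit circle of $\Pi$. Since $X$ has rank two, the support contains a point that is not a zero. The orbit of this point contains an arc, so $\phi$ is tangent to the whole circle by analyticity. Thus $\phi$ restricts to an energy-preserving nonlinearity on $\Pi$, which has a unit zero by Lemma 1.

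On a circle with an equilibrium, invariant measures are supported on equilibria. Hence $\mu$ is supported on $\{\pm u\}$, contradicting $\operatorname{rank}X=2$. ∎

### 3.3 Proof of Theorem 1(b)

If $Q(u)$ is semidefinite at some unit zero, regularity makes $M+M^\top$ definite. Lemma 5 then gives the necessity property.

Otherwise Lemmas 1 and 6 provide $X\notin\mathcal M$. All the matrices involved have trace one, so strict separation gives a symmetric $L$ with
$$\max_{X'\in\mathcal M}\operatorname{tr}(LX')<0<\operatorname{tr}(LX).$$
By Lemma 2, system (1) is bounded for every $c$. We choose $c$ with $\phi(c)\ne0$, so the nonlinearity is effective. However, $\operatorname{tr}(A_s(m)X)=\operatorname{tr}(LX)>0$ for every $m$. The necessity property fails.

Finally, every $M$ occurs in (3). A zero with invertible $M$ persists under small changes of $\phi$, and $M$ varies continuously. A zero with definite $M+M^\top$ excludes all other lines of zeros, by the first entry of (3). Together with Lemma 1, this shows that both alternatives occur on open sets. ∎

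**Remark.** Energy preservation gives $\operatorname{div}\phi(x)=-\operatorname{tr}Q(x)$. Hence for $n\ge4$ the necessity property fails for every regular nonlinearity that preserves phase volume.

## 4 Analysis of Three-dimensional Systems

### 4.1 Canonical Forms

Take a real unit eigenvector of $B$ as $e_1$ and subtract its eigenvalue from $B$. Let $\bar B$ be the lower right $2\times2$ block. Expanding $x\times Bx$ gives
$$M=\begin{bmatrix}0&-1\\1&0\end{bmatrix}\bar B. \tag{5}$$
Thus $M$ is invertible exactly when the eigenvalue is simple.

Now suppose the eigenvalue is repeated. Since $\phi\ne0$, the shifted matrix $B$ has rank two or one.

**Rank two.** Rotate so that the first column of $\bar B$ vanishes. Then $B_{12}\ne0$, and scaling makes $B_{12}=1$. Write the last column of $B$ as $(q,\beta,-\alpha)^\top$, and let $x=(r,\xi,\eta)$. Then
$$\phi=(-\sigma\eta,\ \alpha r\eta+s\eta,\ \beta r\eta-s\xi),\qquad \sigma:=\alpha\xi+\beta\eta,\quad s:=\xi+q\eta, \tag{6}$$
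with $(\alpha,\beta)\ne0$. Reversing $r$ reverses the signs of $\alpha$ and $\beta$.

If $\alpha\ne0$, the eigenvalue is double, and the unit zeros are $\pm e_1$ and one more pair $\pm u'$. Along $\dot x=\phi(x)$, the function $\beta\xi-\alpha\eta+(q-\beta/\alpha)r$ has derivative $\sigma^2/\alpha$. If $\alpha=0$, the eigenvalue is triple, the unit zeros are $\pm e_1$, and $r$ has derivative $-\sigma^2/\beta$.

In both cases, an orbit segment in $\{\sigma=0\}$ is constant, because the three coordinates $r$, $\beta\xi-\alpha\eta$ and $\sigma$ are constant on it. Therefore (6) satisfies the monotonicity hypothesis of Lemma 4.

**Rank one.** Here $\phi=(p^\top x)\,v\times x$ for nonzero vectors $p$ and $v$. If they are parallel, we say that $\phi$ is of *Lorenz type*. It then reduces to $(x_2x_3,-x_1x_3,0)$.

Otherwise $\phi$ reduces to $(\kappa_0x_1+x_3)(0,-x_3,x_2)$ with $\kappa_0\ge0$. If $\kappa_0=0$, set $\kappa=0$ and $(\xi,\eta,z)=x$. If $\kappa_0>0$, set $\kappa=1$ and $(\xi,\eta,z)=(\kappa_0x_1,x_2,\kappa_0x_1+x_3)$. The system becomes
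$$\frac d{dt}\begin{bmatrix}\xi\\\eta\\z\end{bmatrix}=\tilde c+A\begin{bmatrix}\xi\\\eta\\z\end{bmatrix}+\begin{bmatrix}0\\-z(z-\kappa\xi)\\\eta z\end{bmatrix}. \tag{7}$$
The matrix $A=(a_{ij})$ represents $L$ in these coordinates. Note that $\phi(e_2)=0$ and $a_{22}=e_2^\top Le_2$.

### 4.2 Proof of Theorem 1(a) for Distinct Eigenvalues

The next lemma shows that energy growth at a simple eigenvector always produces an escaping trajectory. Its proof uses the classical construction of a solution from an asymptotic series [12].

**Lemma 7.** *Let $u$ be a unit eigenvector for a simple real eigenvalue of $B$. If $\lambda=u^\top Lu>0$, then (1) is not bounded.*

**Proof.** Choose the sign of $u$ so that $\operatorname{tr}M\ge0$. Since $M$ is invertible, a translation of $y$ brings the system to the form
$$\dot r=\lambda r+p_1(y),\qquad \dot y=rMy+p_2(y),$$
where $p_1$ and $p_2$ are polynomial. If $\det M<0$, the saddle case of Lemma 3 applies.

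If $\det M>0$, the eigenvalues of $M$ have positive real parts or are distinct and imaginary. We can therefore choose an inner product in which $(y,My)\ge0$ for all $y$. Use its norm. For $|y|\le1$ and large $r$,
$$\frac{dy}{dr}=\lambda^{-1}My+r^{-1}\Psi(y,1/r),$$
with $\Psi$ smooth up to $1/r=0$. Let $C$ be a Lipschitz constant of $\Psi$ in $y$, and fix an integer $j>C$.

Since $M$ is invertible, we can successively choose the coefficients of $\bar y(r)=\sum_{i=1}^{j+1}v_ir^{-i}$ so that $\bar y$ solves this equation up to $O(r^{-j-2})$. Where $|y-\bar y|=r^{-j}$ and $r$ is large,
$$\frac d{dr}|y-\bar y|\ge-Cr^{-j-1}-O(r^{-j-2})>\frac d{dr}r^{-j}.$$
The disc case of Lemma 3 applies with $R=r$ and $w=r^j(y-\bar y)$. ∎

Now let $B$ have distinct eigenvalues. If two of them are nonreal, $\bar B$ has no real eigenvector. By (5), $y^\top My$ is then definite, and Lemma 5 gives the necessity property.

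Otherwise let $u_i$ be unit eigenvectors with real eigenvalues $b_i$. For $x=\sum s_iu_i$,
$$\phi(x)=\sum_{i<j}s_is_j(b_j-b_i)\,u_i\times u_j .$$
The three coefficient vectors form a basis. Hence some $m$ cancels all cross terms in (2), leaving
$$x^\top A_s(m)x=\sum_i(u_i^\top Lu_i)s_i^2. \tag{8}$$
If (1) is bounded, these coefficients are nonpositive by Lemma 7. Thus $A_s(m)\preceq0$. ∎

## 5 Three-dimensional Counterexamples

We now give a counterexample for every $\phi\ne0$ whose matrix $B$ has a repeated eigenvalue. For the form (6), write $y=(\xi,\eta)$ and
$$U_\delta:=\{|r|\ge1/\delta,\ |y|\le\delta|r|\}.$$

### 5.1 Rank Two with a Double Eigenvalue

**Lemma 8.** *The necessity property fails for (6) when $\alpha\ne0$.*

**Proof.** Assume $\alpha>0$. Take $L=\operatorname{diag}(1,-b,-b)$, with $b$ so large that $u'^\top Lu'<0$. By (4), no trajectory stays at large amplitude near the directions $\pm u'$.

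The difference $\alpha|y|^2-s\sigma$ is divisible by $\eta$. Hence there is a quadratic form $p(y)$ with
$$s\sigma+\eta(\alpha\partial_\xi+\beta\partial_\eta)p=\alpha|y|^2.$$
Let $g=\beta\xi-\alpha\eta+p(y)/r$. On $U_\delta$ we have $|g|\le C|y|$ and
$$\dot g=\alpha|y|^2-b(\beta\xi-\alpha\eta)+\beta c_2-\alpha c_3+O(\delta)(1+|y|^2).$$
Choose $c$ with $\beta c_2-\alpha c_3$ large and $\phi(c)\ne0$. Then choose $\delta$ small. This gives $\dot g\ge\epsilon(1+g^2)$ on $U_\delta$ for some $\epsilon>0$. No trajectory can satisfy this inequality for all $t\ge0$.

By Lemma 4, the system is bounded. Its nonlinearity is effective, but $e_1^\top A_s(m)e_1=1$ for all $m$. ∎

### 5.2 Rank Two with a Triple Eigenvalue

The next counterexample has $e_1^\top Le_1=0$, so its boundedness is decided by lower-order terms.

**Lemma 9.** *The necessity property fails for (6) when $\alpha=0$.*

**Proof.** Assume $\beta>0$. For $0<\ell\le1$, consider
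$$\dot r=-\beta\eta^2+\ell s-\eta,\qquad \dot\xi=s\eta,\qquad \dot\eta=\beta r\eta-s\xi-1. \tag{9}$$
Here $c=-e_3$ and $\phi(c)\ne0$, so the nonlinearity is effective. On the plane $\eta=0$, we have $x^\top A_s(m)x=\ell r\xi+m_3\xi^2$. This form is indefinite for every $m$. By Lemma 4, it remains to show that for small $\ell$ and $\delta$, no forward trajectory lies in $U_\delta$.

Suppose one does. Along it, $r$ has constant sign. Define
$$\rho=\sqrt{1+\xi^2},\qquad E=\beta r\eta-\rho^2,\qquad v=rE/\rho^3.$$
Note that $\rho\le2\delta|r|$. All implied constants below are independent of $\ell$ and $\delta$.

*Step 1: $v$ is eventually bounded.* Since $\dot\eta=E-q\xi\eta$,
$$\dot E=\beta rE-q\xi(E+\rho^2)+\beta\dot r\eta-2\xi s\eta .$$
The last two terms are $O(\rho^3+|\eta|^3)$. Considering $|E|\le\rho^2$ and $|E|\ge\rho^2$ separately gives $|\eta|^3=O(\rho^3+\delta^2|rE|)$. Therefore
$$\dot E=\beta rE+O(\delta|rE|+\rho^3).$$
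Fix a large constant $C_0$, and take $\delta$ small. Where $|v|\ge C_0$, the ratio $\dot E/(rE)$ is at least $\beta/2$.

Where $|v|=C_0$, we also have $\eta=O(\delta\rho)$. There both $\dot r/r$ and $\dot\rho/\rho$ are $O(\delta|r|)$, so $v\dot v$ has the sign of $r$.

If $r>0$ and $|v|$ ever reaches $C_0$, then $|v|\ge C_0$ from that time on. Thus $|E|$ grows at an exponential rate of at least $\beta/(2\delta)$. For small $\delta$, this contradicts $E=O(N^2)$ and $\dot N/N=O(1)$.

If $r<0$ and $|v|\ge C_0$ for all time, then $|E|$ decays at least at that rate. This contradicts $|E|\ge C_0/N$. Hence the trajectory enters $\{|v|\le C_0\}$, and it cannot leave. In both cases, eventually
$$\beta r\eta=\rho^2\big(1+O(\rho/|r|)\big). \tag{10}$$

*Step 2: a decreasing function.* By (10), $s=O(\rho)$ and $N^2=r^2+O(\rho^2)$. From (9), $N\dot N=\ell rs-(r+1)\eta$. Consequently
$$\frac{\dot N}N=\frac{\ell s}r-\frac{\rho^2}{r^2}\Big(\frac1\beta+O(\delta)\Big),\qquad \frac d{dt}\,\beta\arctan\xi=\frac{\beta s\eta}{\rho^2}=\frac sr+O\Big(\frac{\rho^2}{r^2}\Big).$$
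For small $\ell$ and $\delta$, the function $V=\log N-\ell\beta\arctan\xi$ satisfies
$$\dot V\le-\frac1{2\beta N^2}.$$
It follows that $N$ is bounded above, and then that $V\to-\infty$. This contradicts $N\ge1/\delta$. ∎

### 5.3 Rank One

For system (7), we assume
$$a_{31}\ne0,\quad\text{and also }a_{21}\ne0\text{ if }\kappa=0. \tag{11}$$
Define the polynomials
$$\begin{aligned}
\lambda(\tau)&=a_{22}+(a_{21}-\kappa a_{32})\tau-\kappa a_{31}\tau^2,\\
\pi(\tau)&=a_{12}+\tau\,(a_{11}-\lambda(\tau)),\\
\nu(\omega)&=a_{13}\omega^2+(a_{11}+a_{13}-a_{22})\omega+a_{31}.
\end{aligned}$$
Let $\Lambda$ be the finite set consisting of:

- the number $a_{11}+\kappa a_{13}$;
- the numbers $\lambda(\tau)$, for real roots $\tau$ of $\pi$;
- if $\kappa=1$, the numbers $a_{11}+a_{13}\omega$, for roots $\omega\in(0,1)$ of $\nu$.

The next lemma shows that these growth rates control boundedness.

**Lemma 10.** *If (11) holds and $\max\Lambda<0$, then (7) is bounded for every constant term.*

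**Proof.** Suppose not, and take $\langle\cdot\rangle$ and $\mu$ from Lemma 2. We show that $\int\theta^\top L\theta\,d\mu\le\max\Lambda$, which is a contradiction.

The sphere flow preserves $k:=\theta_1$. Hence $\dot k=K(\theta)+O(1/N)$, where $K=(L\theta)_1-k\,\theta^\top L\theta$. Applying Lemma 2 to functions of $k$ gives
$$\int f(k)K\,d\mu=0 \tag{12}$$
for all continuous $f$, and hence for all bounded Borel $f$.

The nonlinearity also preserves
$$P:=\eta^2+z^2-2\kappa\xi z=N^2(1-k^2/k_0^2),\qquad k_0:=(1+\kappa_0^2)^{-1/2}.$$
In Step 1 we omit the constant term, which affects neither $K$ nor $\theta^\top L\theta$. Writing $A_i=a_{i1}\xi+a_{i2}\eta+a_{i3}z$, we then have
$$\dot\xi=A_1,\qquad \dot P/2=\eta A_2+(z-\kappa\xi)A_3-\kappa zA_1. \tag{13}$$

*Step 1: the level sets of $k$.* At the poles $k=\pm1$, we have $\theta^\top L\theta=a_{11}+\kappa a_{13}\in\Lambda$.

The levels $k_0<|k|<1$ occur only if $\kappa=1$. Each is a periodic orbit on which $P=-\omega^2\xi^2$ with $0<\omega<1$. The angle $\vartheta$ of $(x_2,x_3)$ has velocity $z=\xi+|\xi|\sqrt{1-\omega^2}\sin\vartheta$. Computing the period shows that the time mean of $z$ is $\omega\xi$.

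The means of $\eta$, $\eta z$ and $z(\xi-z)$ vanish, since these are the derivatives of $\log|z|$, $z$ and $\eta$ along the orbit. Hence the mean of $\eta^2$ is $\omega(1-\omega)\xi^2$. Substitution in (13) gives
$$\operatorname{mean}\frac{\dot\xi}{\xi}=a_{11}+a_{13}\omega,\qquad \operatorname{mean}\frac d{dt}\frac P{2\xi^2}=-(1-\omega)\nu(\omega). \tag{14}$$
The ratio $P/\xi^2$ is a function of $k$ with nonzero derivative. By (12), $\mu$-almost every such level has mean $K$ equal to zero. On it, $\nu(\omega)=0$, and the mean of $\theta^\top L\theta$ is $a_{11}+a_{13}\omega\in\Lambda$.

If $\kappa=1$, each level $k=\pm k_0$ consists of one equilibrium, at $\eta=z=0$, and a homoclinic orbit. At the equilibrium, $\dot P/2=-a_{31}\xi^2\ne0$, so $K\ne0$. By (12), these levels have no mass.

Each level $|k|<k_0$ consists of two equilibria and two connecting orbits. In this range, $\mu$ is therefore carried by the arcs
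$$\Sigma_\pm=\{N=1,\ z=0,\ \pm\eta>0\}.$$
With $\tau=\xi/\eta$, formula (13) gives on $\Sigma_\pm$
$$\frac d{dt}\log\sqrt P=\lambda(\tau),\qquad \frac d{dt}\frac\xi{\sqrt P}=\pm\pi(\tau).$$
Thus $K$ is a positive multiple of $\pm\pi(\tau)$. Where $K=0$, we have $\theta^\top L\theta=\lambda(\tau)\in\Lambda$.

It remains to show that $K=0$ almost everywhere on the two arcs. Let $J_\pm$ be the image under $k$ of the signed measure $K\mu|_{\Sigma_\pm}$. By (12), $J_++J_-=0$. Since $k$ is injective on each arc, it suffices to prove $J_+=0$.

*Step 2: $J_+$ has a nonincreasing density.* Let $\chi=\chi_0(\eta/\sqrt P)$, where $\chi_0$ is smooth and nondecreasing, equal to $0$ below $-\frac12$ and to $1$ above $\frac12$. Let $f\ge0$ be smooth with compact support in $(-k_0,k_0)$.

Where $|\eta|\le\sqrt P/2$, we have $z(z-\kappa\xi)\ge(P-\eta^2)/2\ge3P/8$. If also $f(k)\ne0$, then
$$\frac d{dt}\frac\eta{\sqrt P}\le-\frac38\sqrt P+O(1).$$
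Hence $f(k)\dot\chi\le0$ for large $N$. Applying Lemma 2 to $f(k)\chi$ yields
$$\int f'\,dJ_+=\langle f'(k)\dot k\chi\rangle=\langle f(k)|\dot\chi|\rangle\ge0. \tag{15}$$
The distributional derivative of $J_+$ is therefore nonpositive, which proves the claim.

*Step 3: the case $\kappa=1$.* The two arcs meet at $k=\pm k_0$, where $K\ne0$. Near each endpoint, $J_+$ and $J_-$ thus have the same sign. Their sum is zero, so both vanish there. Step 2 gives $J_+=0$.

*Step 4: the case $\kappa=0$.* Now $k_0=1$. Reversing $\xi$ or $z$ preserves the form (7) and the set $\Lambda$, so we may assume $a_{21},a_{31}>0$. Then $\pi(\tau)<0$ for large $|\tau|$. Hence $J_+\le0$ near both endpoints. By Step 2, it suffices to show that $J_+\ge0$ near $k=1$.

Choose $\delta>0$ so that
$$\dot z\ge a_{31}N/2\quad\text{when }k>1-\delta,\ |z|\le1\text{ and }N\text{ is large}. \tag{16}$$
Let $f\ge0$ be smooth with compact support in $(1-\delta,1)$, and let $F(k)=\int_{-1}^kf$. Let $\zeta(z)$ be smooth and nonincreasing, equal to $1$ for $z\le-1$ and to $0$ for $z\ge1$. By (16), $F\dot\zeta\le0$. Lemma 2, applied to $F\zeta$, gives $\langle f\dot k\zeta\rangle\ge0$.

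We claim that
$$\langle f\chi(1-\zeta)\rangle=\langle f(1-\chi)\zeta\rangle=0. \tag{17}$$
Let $g(z)$ be a primitive of $(1-\zeta(z))/(2+|z|)$. Then $g(z)/N\to0$ uniformly as $N\to\infty$. Apply Lemma 2 to $f\chi g/N$. The terms in which $g$ is not differentiated have zero average, since $\dot k$ and $\dot N/N$ are bounded and $\langle f|\dot\chi|\rangle$ is finite by (15). Therefore
$$\Big\langle f\chi(1-\zeta)\,\frac{\dot z}{(2+|z|)N}\Big\rangle=0.$$
The integrand is bounded. The set $\{k\in\operatorname{supp}f,\ |\eta|\le\sqrt P/2\}$ is closed on the sphere and $\mu$-null, so it contributes nothing.

On the rest of the support of the integrand, $\eta\ge\epsilon N$ and $z\ge-1$, for some $\epsilon>0$. The expression for $\dot z$ is affine in $z$ with slope $\eta+a_{33}$. Its value at $z=-1$ is at least $a_{31}N/2$ if $\delta$ is small and $N$ is large. Hence $\dot z\ge\epsilon'N(2+|z|)$ there, with $\epsilon'>0$. This proves that the first average in (17) vanishes.

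The second average is treated in the same way, with $1-\chi$ in place of $\chi$ and $g'=\zeta/(2+|z|)$. In that case $\eta\le-\epsilon N$ and $z\le1$, and we compare with the value at $z=1$.

By (17), $\langle f|\chi-\zeta|\rangle=0$. Thus $\int f\,dJ_+=\langle f\dot k\chi\rangle=\langle f\dot k\zeta\rangle\ge0$, as required. ∎

### 5.4 Proof of Theorem 1(a) for Repeated Eigenvalues

Lemmas 8 and 9 cover rank two. The Lorenz type is covered by [2, Section 4], which gives a bounded system with the effective nonlinearity $(x_2x_3,-x_1x_3,0)$ for which $A_s(m)\preceq0$ is infeasible.

For the remaining form (7), take
$$A=\begin{bmatrix}-1&-3&0\\1&1&0\\1&1&0\end{bmatrix}$$
and any $c$ with $\phi(c)\ne0$. If $\kappa=0$, then $\pi=-(\tau^2+2\tau+3)$ has no real root. If $\kappa=1$, then $\pi=\tau^3-2\tau-3$ has no root in $[-1,1]$, so $\lambda=1-\tau^2$ is negative at its real roots. All other elements of $\Lambda$ equal $-1$.

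By Lemma 10, the system is bounded. Its nonlinearity is effective, but $e_2^\top A_s(m)e_2=a_{22}=1$ for every $m$. This completes the proof of Theorem 1. ∎

## 6 A Three-dimensional Boundedness Test

Let $n=3$. If $\phi$ has finitely many unit zeros, let $\gamma$ be the largest value of $u^\top Lu$ among them. For the form (7) under assumption (11), let $\gamma=\max\Lambda$. In the first case, the sufficiency of $\gamma<0$ goes back to [6].

**Theorem 2.** *Let $n=3$, and let $\phi$ be nonzero and not of Lorenz type. For every $L$ outside a null set that depends only on $\phi$, and for every $c$, system (1) is bounded if and only if $\gamma<0$.*

**Proof.** Replacing $L$ by $L+tI$ adds $t$ to $\gamma$, so the set $\{\gamma=0\}$ is null. We exclude it. For (6) with $\alpha\ne0$, we also require $\Delta:=\beta L_{21}-\alpha L_{31}\ne0$. For (7), we require (11) and that the roots of $\pi$ and $\nu$ be simple. Each requirement removes a null set.

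Suppose $\gamma<0$. For distinct eigenvalues, Lemma 5 or (8) gives $A_s(m)\prec0$. For (6), the monotone function of Section 4.1 confines invariant measures to the unit zeros, and Lemma 2 gives boundedness. For (7), Lemma 10 applies.

Suppose $\gamma>0$. Lemma 7 covers a positive rate at any simple eigenvector of $B$. This includes the rate $a_{11}+a_{13}$ when $\kappa=1$. Five cases remain.

*The zero $e_1$ of (6), with $\alpha=0$.* By the monotonicity of $r$, one of $\pm e_1$ is asymptotically stable for the sphere flow. Apply Lemma 3 to (4).

*The zero $e_1$ of (6), with $\alpha\ne0$.* Reversing $r$ preserves $\Delta$, so assume $\alpha\Delta<0$. In each chart below, $\dot r/r\to L_{11}>0$ as $r\to\infty$.

If $\beta\ne0$, put $g=(\beta\xi-\alpha\eta)/\sqrt r$. For bounded $(g,\eta)$,
$$\dot g=\sqrt r\,\big(\Delta+\alpha g^2/\beta^2+o(1)\big),\qquad \dot\eta=r\big(\beta\eta+L_{31}-g^2/\beta^2+o(1)\big).$$
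Lemma 3 applies to a rectangle with $g$ near a root of $\Delta+\alpha g^2/\beta^2$ and $\eta$ in a large symmetric interval.

If $\beta=0$, then $L_{31}>0$. With $(\xi,\eta)=(r^{1/2}w_1,r^{1/4}w_2)$, we get $\dot w=r^{3/4}\big((\alpha w_2,\,L_{31}-w_1^2)+o(1)\big)$. One of the two equilibria is a hyperbolic saddle, so Lemma 3 applies.

*The rate $a_{11}$, with $\kappa=0$.* Assume $a_{21},a_{31}>0$ and put $(\eta,z)=\sqrt\xi\,w$. Then $\dot\xi/\xi\to a_{11}$ and
$$\dot w=\sqrt\xi\,\big((a_{21}-w_2^2,\ a_{31}+w_1w_2)+o(1)\big).$$
At the equilibrium with $w_2=\sqrt{a_{21}}$, the Jacobian has positive determinant and negative trace. Lemma 3 applies.

*A rate $\lambda(\tau)$.* Use the coordinates $(k,z/N)$ near the corresponding point of $\Sigma_+$. Since the root is simple, $K$ changes sign there along the arc. It therefore has opposite signs on the two $k$-edges of a sufficiently thin rectangle. On the other two edges, the sign of $\frac d{dt}(z/N)=\eta z/N+O(1)$ is outward for large $N$. Lemma 3 applies with $R=N$.

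*A rate $a_{11}+a_{13}\omega$.* Let $k_*$ be a corresponding level. Let $\bar K(k)$ and $\bar G(k)$ be the means of $K$ and $\theta^\top L\theta$ on the nearby periodic orbits. Integration along these orbits gives smooth functions $h_1(\theta)$ and $h_2(\theta)$ whose derivatives along the sphere flow are $K-\bar K$ and $\theta^\top L\theta-\bar G$. Set $\tilde k=k-h_1/N$ and $R=Ne^{-h_2/N}$. Then
$$\dot{\tilde k}=\bar K(\tilde k)+o(1),\qquad \dot R/R=\bar G(\tilde k)+o(1).$$
By (14), $\bar K$ changes sign at $k_*$, and $\bar G(k_*)>0$. For small $\delta$ and large $R_0$, the two sides of $\{|\tilde k-k_*|\le\delta,\ R\ge R_0\}$ are both crossed inward or both crossed outward.

In the inward case, the region is forward invariant. In the outward case, take a path joining the sides. The points that exit through the two sides form disjoint nonempty open subsets of the path, so some point never exits. In either case, $R\to\infty$ along some trajectory. ∎

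## 7 Conclusion

Whether the Schlegel–Noack condition is necessary depends on the nonlinearity. For nonzero nonlinearities in three dimensions, it is necessary exactly when $B$ has no repeated eigenvalue. The counterexample of [2] thus belongs to a set of nonlinearities of measure zero. For $n\ge4$, the condition fails on an open set, and the signature of $Q(u)$ decides the question for every regular nonlinearity.

We have not classified the non-regular nonlinearities for $n\ge4$. Theorem 2 does not cover the Lorenz type or the excluded null sets of linear terms.

## Appendix A. Proofs of Lemmas 2–4

**Proof of Lemma 2.** By (4), $|\dot N|\le CN$ for $N\ge1$. Suppose no such segment exists for some $j$, and put $R=je^{Cj}$. A trajectory starting in $\{N\ge R\}$ stays in $\{N\ge j\}$ for time $j$, so its norm is halved in that time. A trajectory starting in $\{N\le R\}$ stays in $\{N\le Re^{Cj}\}$ for time $j$.

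The samples at multiples of $j$ therefore enter and remain in $\{N\le Re^{Cj}\}$, after a time bounded in terms of $|x(0)|$. From then on, $N\le Re^{2Cj}$. Thus (1) is bounded, contrary to assumption.

Item 1 holds because the segment lengths tend to infinity. The Riesz representation theorem gives $\mu$. For smooth $f$, apply item 1 to $f(\theta)/N$. By (4), this gives $\int\nabla f\cdot\phi\,d\mu=0$, so $\mu$ is invariant. Item 3 follows from (4) and $\langle\dot N/N\rangle\ge0$. ∎

**Proof of Lemma 3.** Any trajectory that stays in $\Omega$ is unbounded. In the inward case, every trajectory starting in $\Omega$ stays there.

In the other cases, suppose every trajectory starting in $\{R_0\}\times D$ leaves. By transversality, the $w$-coordinate of the exit point defines a continuous retraction of $D$ onto the closed outward part of $\partial D$. That part is either all of $\partial D$ or two disjoint edges. Neither is a retract of $D$.

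For a saddle, take $D$ to be a small square in eigenvector coordinates. For an asymptotically stable equilibrium, take a small sublevel set of a smooth strict Lyapunov function [13]. The strict signs on $\partial D$ persist for large $R$. ∎

**Proof of Lemma 4.** Map $x$ to $(x,1)/\sqrt{1+|x|^2}$ and divide the vector field by $\sqrt{1+|x|^2}$. This Poincaré compactification gives a smooth flow on a closed hemisphere. Its restriction to the boundary is the sphere flow.

We use the following case of [11, Theorem 4.1]. Suppose the boundary and the interior are invariant, and all boundary $\omega$-limit sets lie in a finite set of equilibria. Suppose each of these equilibria is an isolated invariant set of the whole flow, no cycle of boundary orbits connects them, and no interior orbit converges to one of them. Then there is $\epsilon>0$ such that every interior orbit eventually stays at distance at least $\epsilon$ from the boundary.

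The monotone function gives the condition on $\omega$-limit sets and excludes cycles, including homoclinic orbits. It also shows that a small neighborhood of a unit zero contains no nonconstant complete boundary orbit. By hypothesis, such a neighborhood contains no interior forward orbit. All the conditions hold, so every trajectory of (1) eventually stays in one fixed open ball.

By continuity, every initial point has a neighborhood that lies in this ball at some common time $t\ge1$. On a compact set, finitely many such times suffice. Applied to the closure of the ball, this shows that its forward orbit is bounded. Applied to $\{|x|\le|x(0)|\}$, it gives the uniform entry time $T$. ∎
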